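# Manipulating inspections on a budget

Claude

*Autonomous unpublished manuscript*

An expert forecasts a repeated experiment with $d+1\ge 2$ possible outcomes. He faces a computable test that sees only realized forecasts and outcomes, can reject only at a finite time, and rarely rejects the truth. It is known that a false expert can pass any such test by consulting the halting problem. We ask how many consultations he needs, and whether their number affects which oracle he needs. Suppose that he may make at most $nb(n)$ yes-or-no queries in the first $n$ periods, where $b$ is computable and nondecreasing. If $\sum_n 4^{-b(n)/d}$ converges, then any complete consistent extension of Peano arithmetic can serve as his oracle, including extensions that do not compute the halting problem. If the series diverges, then one fixed test defeats every oracle that does not compute the halting problem. The threshold is therefore near $(d/2)\,n\log_2 n$ queries. With the halting problem itself, $n\log_2(d+1)+O(\log n)$ queries suffice. No oracle improves on this by more than a constant factor, or by more than the logarithmic term when the queries depend neither on the data nor on the expert's randomization.

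Keywords. Expert testing, computability, bounded queries, halting problem, maximum entropy.

JEL classification. C44, D81, D83.

## 1. Introduction

A principal who buys probabilistic forecasts would like to dismiss a forecaster who knows nothing about the process being forecast. This is difficult. Suppose that her test looks only at the forecasts actually made, rejects at a finite time, and is unlikely to reject a true expert. Then a false expert can randomize his forecasts so that he is unlikely to be rejected, whatever the data (Sandroni 2003, Olszewski and Sandroni 2008, Shmaya 2008). The first result of this kind concerned calibration (Foster and Vohra 1998).

Such manipulation may be hard to carry out. Fortnow and Vohra (2009) construct efficient tests that force the false expert to solve hard computational problems. Hu and Shmaya (2013) study *expressible* tests, those that an algorithm can administer. They show that some expressible test defeats every computable strategy, and that every expressible test is manipulated by a strategy that consults the halting problem. A false expert therefore needs outside help. The help can be purely mathematical, since the halting problem carries no news about the data.

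These results treat help as free. We ask how much of it is needed: how many yes-or-no questions must the false expert put to his oracle in the first $n$ periods? It turns out that this question cannot be separated from the question of which oracle he needs.

Let there be $d+1$ outcomes, and allow at most $nb(n)$ queries in the first $n$ periods, where $b$ is computable and nondecreasing. Our first two results show that the oracle required is governed by the series

$$\sum_{n=1}^{\infty}4^{-b(n)/d}. \tag{1}$$

If (1) converges, the false expert needs only an adviser who answers arithmetical questions without contradicting himself or the Peano axioms. The answers need not be true, and some such advisers are unable to solve the halting problem. If (1) diverges, an oracle that allows the expert to pass a certain likelihood test, with probability bounded away from zero on all data, must compute the halting problem. The same series determines whether the expert's running time can be bounded by a computable function. With binary outcomes, for example, $\frac12\log_2 n+\log_2\log_2 n$ queries per period are enough for a merely consistent adviser, while $\frac12\log_2 n+\frac12\log_2\log_2 n$ are not.

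Our other two results describe what the halting problem buys. It brings the number of queries down from order $n\log n$ to $n\log_2(d+1)+O(\log n)$. To first order, this is the number of bits in the data themselves. One bit of mathematical advice per coin toss thus protects the false expert from a test almost as well as knowledge of the process would. The rate is optimal when the queries do not depend on the data or on the expert's randomization. Without that restriction we prove that it is optimal within a factor of 60, for every oracle. We do not determine the best constant in that case.

The closest earlier work outside expert testing is in algorithmic randomness. Every completion of Peano arithmetic computes a martingale that majorizes the optimal enumerable supermartingale (Franklin et al. 2011), and Greenberg et al. (2021) prove that every such martingale computes a completion. These results do not count queries. Stephan (2006) shows that a Martin-Löf random oracle that computes a completion also computes the halting problem; see also Levin (2013). Our second result has a similar flavor, but it restricts the number of queries and assumes nothing about the oracle. Barmpalias et al. (2016) give a series criterion for the number of digits of Chaitin's $\Omega$ needed to compute an enumerable real. There the oracle is fixed, whereas (1) determines which oracles can be used.

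The form of (1) has a statistical origin. Forecasts that are as good as the truth must approach it with square-summable errors (Kakutani 1948, Vovk 1987), and naming a $d$-dimensional vector to precision $n^{-1/2}$ takes about $(d/2)\log_2 n$ bits (Rissanen 1984). Above the threshold, the oracle can simply dictate the forecasts. Below it, the expert has to compute them himself, and we show that he must then compute for long enough to decide which programs halt.

## 2. Tests and theories

Outcomes lie in a finite set $S$ with $|S|=d+1\ge2$. For a finite set $Z$, let $\Delta(Z)$ be the set of probability distributions on $Z$, and let $\Delta_a(Z)$ consist of those with rational values. We write $\log$ for the logarithm to base 2 and $\|\cdot\|$ for the Euclidean norm. The letters $\epsilon$ and $\delta$ denote rational numbers in $(0,1)$.

In period $n=1,2,\dots$ the expert announces $p_n\in\Delta_a(S)$ and then observes $s_n\in S$. The sequence $x=(s_1,s_2,\dots)$ is the *realization*. The likelihood that the expert assigns to its first $n$ terms is

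$$L_n=\prod_{i\le n}p_i[s_i].$$

A *test* is a set $T$ of finite histories $(p_1,s_1,\dots,p_n,s_n)$. The expert is *rejected by period $n$* if his history at some period $k\le n$ belongs to $T$, and he *passes* if he is never rejected. As in Hu and Shmaya (2013), $T$ is *expressible* if it is decidable.

A *theory* $F$ assigns a forecast in $\Delta_a(S)$ to each finite sequence of outcomes. Taking these forecasts as conditional probabilities defines a distribution $P_F$ over realizations. A test has *level* $\epsilon$ if, for every theory $F$, an expert who follows $F$ is rejected with $P_F$-probability at most $\epsilon$.

A false expert chooses his forecasts at random as a function of the history. His strategy *$\epsilon$-manipulates* $T$ if he is rejected with probability at most $\epsilon$ on every realization. By averaging, the same bound then holds under every data-generating process. For our negative results we use a much weaker standard of success. A strategy *survives* $T$ if, for some $\gamma>0$, it passes with probability at least $\gamma$ on every realization.

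Rejection occurs at a finite time. Hence a strategy that does not survive is rejected with probability arbitrarily close to 1 on some eventually constant, and therefore computable, realization.

Our starting point is the following result.

**Proposition 1** (Hu and Shmaya 2013). *For every expressible test of level $\epsilon$ and every $\delta$, some strategy computable from the halting problem $(\epsilon+\delta)$-manipulates the test.*

## 3. Query budgets

### 3.1 *Preliminaries on oracles and complexity*

An *oracle* is a set $A$ of natural numbers, and a *query* asks whether a given number belongs to $A$. Finite objects are identified with their codes. The *halting problem* $H$ is the set of all $j\ge1$ such that the $j$th program halts. A single query to $H$ reveals whether a given computable search will ever succeed.

Fix a universal prefix-free machine $U$. The *complexity* $K(z)$ of a finite object $z$ is the length of the shortest program on which $U$ outputs $z$. The halting programs $u$ satisfy $\sum_u2^{-|u|}\le1$. We use the coding theorem in the following form (see Downey and Hirschfeldt 2010, Chapter 3).

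**Fact 1.** *Let $g$ be a partial computable function, and let $w$ be a computable nonnegative real function with $\sum_z w(z)<\infty$. There is $c>0$ such that $2^{-K(g(z))}\ge c\,w(z)$ whenever $g(z)$ is defined.*

A *completion* is a complete consistent extension of Peano arithmetic, regarded as an oracle that answers questions about sentences. The first part of the next fact is due to Scott (1962) and the second to Jockusch and Soare (1972).

**Fact 2.** *Let $\Gamma$ be a completion. Every infinite decidable binary tree has an infinite branch for which there is a formula $\varphi$ such that the $k$th bit of the branch is 1 exactly when $\varphi(k)\in\Gamma$. Moreover, some completions do not compute $H$.*

One test serves for all of our negative results. It is the usual universal likelihood-ratio test, with verdicts postponed to make it decidable, as in Hu and Shmaya (2013).

**Example 1** (The likelihood test). A history of length $n$ belongs to $T^*_\epsilon$ if there is a program $u$ with $|u|\le n$ on which $U$ halts within $n$ steps and outputs a distribution $\mu\in\Delta_a(S^m)$, where $m\le n$ and

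$$L_m<\epsilon\,2^{-|u|}\mu(s_1,\dots,s_m).$$

This test is decidable. An expert who follows $F$ has $L_m=P_F(s_1,\dots,s_m)$, so the program $u$ rejects him with $P_F$-probability at most $\epsilon2^{-|u|}$. Hence the test has level $\epsilon$. An expert who passes it satisfies

$$L_m\ge\epsilon\,2^{-K(\mu)}\mu(s_1,\dots,s_m)\quad\text{for all }m\text{ and all }\mu\in\Delta_a(S^m). \tag{2}$$

For $x\in S^m$, we write $K(x)$ for the complexity of the point mass on $x$. ♢

### 3.2 *Forecasters and budgets*

A *forecasting machine* $M$ is an oracle Turing machine that can toss a fair coin and keeps its memory from one period to the next. In each period it computes, tosses coins, and makes queries until it issues a forecast; it then reads the outcome. The machine $M$ with oracle $A$ is a *forecaster*, denoted $M^A$, if on every realization it issues all of its forecasts with probability 1.

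Queries may depend on past outcomes, coin tosses, and earlier answers. The model includes the oracle-computable strategies of Hu and Shmaya (2013), since a machine can compute a rational mixture of forecasts and then sample from it.

**Definition 1.** A *budget* is a computable nondecreasing function $b$ from periods to nonnegative rational numbers. A forecaster *keeps to* $b$ if, for every $n$, every realization, and all coin tosses, it makes at most $nb(n)$ queries before issuing its $n$th forecast.

A forecaster *meets a deadline* if there is a computable function $g$ such that its first $n$ forecasts are always issued within $g(n)$ steps. It is *oblivious* if the queries that it makes in any run form an initial segment of one fixed sequence. A forecaster that reads its oracle from left to right is oblivious.

## 4. Results

We begin with large budgets.

**Theorem 1.** *Let $b$ be a budget for which (1) converges, and let $\Gamma$ be a completion. For every expressible test $T$ of level $\epsilon$ and every $\delta$, there is a forecaster $M^\Gamma$ that keeps to $b$, meets a deadline, and $(\epsilon+\delta)$-manipulates $T$.*

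*Sketch of the proof.* With $b(n)$ bits one can name a forecast with squared error of order $4^{-b(n)/d}$. When these errors are summable, the minimax argument for manipulability can be carried out on the corresponding grids. The completion selects a manipulating rule. In each period the expert tosses coins and asks for the name of the forecast that the rule prescribes. □

The next theorem shows that the convergence condition cannot be weakened, however the expert uses his queries.

**Theorem 2.** *Let $b$ be a budget for which (1) diverges. If a forecaster $M^A$ keeps to $b$ and survives $T^*_\epsilon$, then $A$ computes $H$, and $M^A$ does not meet a deadline.*

*Sketch of the proof.* Suppose that program $j$ halts after $t$ steps. Once this is observed, one can list everything that $M$ could announce within $t$ steps, under all possible answers to its queries. A volume estimate then yields a process that is far from everything on the list, for most coin tosses. The number of periods needed depends on $j$ but not on $t$. The process has a short description, namely $j$, so the test requires the expert to track it. He can do so only by computing for more than $t$ steps. His running time therefore bounds the halting time of program $j$. □

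Theorem 2 would be empty if no oracle could work below the threshold. In fact the halting problem works far below it.

**Theorem 3.** *For every expressible test $T$ of level $\epsilon$ and every $\delta$, there is an oblivious forecaster $M^H$ that $(\epsilon+\delta)$-manipulates $T$ and makes at most $n\log|S|+O(\log n)$ queries in the first $n$ periods. Given a budget $b$ with $\sup_n b(n)>\log|S|$, it can be chosen to keep to $b$.*

*Sketch of the proof.* The manipulating strategies form a convex set, and we select the one that maximizes a weighted sum of entropies. The maximal value is a single real number, which can be located by bisection using $H$. By strict concavity, an approximation to this number yields an approximation to the maximizer. The entropy of an $n$-period strategy is at most of order $n|S|^n$, so about $n\log|S|$ digits determine the first $n$ periods accurately enough. □

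Call an oracle *adequate for $b$* if, for all $\epsilon$ and $\delta$, every expressible test of level $\epsilon$ is $(\epsilon+\delta)$-manipulated by a forecaster that uses this oracle and keeps to $b$. Theorems 1–3 and Fact 2 give the following dichotomy.

**Corollary 1.** *Let $b$ be a budget with $\sup_n b(n)>\log|S|$. Then $H$ is adequate for $b$. Every oracle adequate for $b$ computes $H$ if and only if $\sum_n4^{-b(n)/d}=\infty$.*

Finally, no oracle permits a sublinear number of queries.

**Theorem 4.** *Suppose that a forecaster $M^A$ survives $T^*_\epsilon$ and always makes at most $q(n)$ queries in the first $n$ periods, where $q$ is integer valued.*

*(a) For all sufficiently large $n$, $q(n)\ge\frac1{60}\,n\log|S|$.*

*(b) If $M^A$ is oblivious, then $q(n)\ge n\log|S|-O(\log n)$.*

**Remark 1.** The proof of part (a) does not use the fact that the oracle is the same on all realizations. A linear number of bits is thus needed even from an adviser who knows the data in advance.

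**Remark 2.** The forecaster in Theorem 3 uses $H$ only to approximate one real number that is computably approximable from above. By Barmpalias et al. (2016, Theorem 1.2), $k$ digits of such a number can be computed from the first $k+O(\log k)$ digits of $\Omega$. The false expert can therefore manage for $n$ periods with the first $n\log|S|+O(\log n)$ digits of $\Omega$.

## 5. Proofs

### 5.1 *Proof of Theorem 1*

**Notation.** For $p,p'\in\Delta(S)$, the squared Hellinger distance is

$$h(p,p')=1-\sum_s\sqrt{p[s]p'[s]}=\frac12\sum_s\Big(\sqrt{p[s]}-\sqrt{p'[s]}\Big)^2\ge\frac18\|p-p'\|^2. \tag{3}$$

The first two lemmas are also used for Theorem 3.

**Lemma 1.** *From an integer $m\ge1$ one can compute a set $G(m)\subseteq\Delta_a(S)$ with at most $|S|(m+1)^d$ elements such that every $p\in\Delta(S)$ satisfies $h(p,p')\le d/m^2$ for some $p'\in G(m)$.*

*Proof.* Let $G(m)$ consist of the vectors $(k_s^2/\|k\|^2)_{s\in S}$, where $k\in\{0,\dots,m\}^S$ has at least one coordinate equal to $m$. Given $p$, scale the vector $(\sqrt{p[s]})_s$ to a vector $v$ whose largest coordinate is $m$. Round $v$ down to an integer vector $k$, and let $p'$ be the corresponding element of $G(m)$. Then $\|v-k\|^2\le d$ and $\|v\|\ge m$. The angle $\phi$ between $v$ and $k$ is acute, and

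$$h(p,p')=1-\cos\phi\le\sin^2\phi\le\frac{\|v-k\|^2}{\|v\|^2}\le\frac d{m^2}. \qquad\square$$

Fix an expressible test $T$ of level $\epsilon$. Let $(m_n)$ be a computable sequence of positive integers with

$$\sum_n d/m_n^2\le\delta^2/2, \tag{4}$$

and put $G_n=G(m_n)$. Let $\mathcal F_n$ be the finite set of $n$-period theories whose forecasts in each period $i\le n$ lie in $G_i$. For $\nu\in\Delta(\mathcal F_n)$ and $k\le n$, let $\nu_{|k}$ be the induced distribution on $\mathcal F_k$.

Let $\mathcal C_n$ be the set of $\nu\in\Delta(\mathcal F_n)$ such that, on every $x\in S^n$, a theory drawn from $\nu$ is rejected by period $n$ with probability at most $\epsilon+\delta$. This set is a rational polytope, computable from $n$. If $\nu\in\mathcal C_n$, then $\nu_{|k}\in\mathcal C_k$.

The next lemma is the minimax argument of Sandroni (2003), with rounding errors measured by (3).

**Lemma 2.** *Every $\mathcal C_n$ is nonempty.*

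*Proof.* Let $P\in\Delta(S^n)$. Round its conditional distributions by Lemma 1 to obtain $F\in\mathcal F_n$, choosing arbitrarily after histories of probability zero. Summing over one outcome at a time, starting with the last, gives

$$\sum_{x\in S^n}\sqrt{P(x)P_F(x)}\ge\prod_{i\le n}(1-d/m_i^2)\ge1-\delta^2/2.$$

Thus $\|\sqrt P-\sqrt{P_F}\|\le\delta$. By the Cauchy–Schwarz inequality, the total variation distance between $P$ and $P_F$ is at most $\delta$. Since $T$ has level $\epsilon$, the theory $F$ is rejected by period $n$ with $P$-probability at most $\epsilon+\delta$. Now apply the minimax theorem to the finite game in which Nature chooses $x\in S^n$ and the expert chooses $F\in\mathcal F_n$. □

*Proof of Theorem 1.* As $\delta$ is arbitrary, it suffices to achieve rejection probability $\epsilon+2\delta$.

Since (1) converges, $b(n)\to\infty$. For $n$ greater than a sufficiently large $n_0$, let $m_n$ be the largest integer $m$ with $|S|(m+1)^d\le2^{\lfloor b(n)\rfloor}$. Then $m_n^{-2}=O(4^{-b(n)/d})$. By increasing $n_0$ and then choosing $m_1,\dots,m_{n_0}$ large, we obtain (4). Let $\ell_n$ be the least integer with $|G_n|2^{-\ell_n}\le\delta2^{-n}$.

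A *rule* assigns a forecast in $G_n$ to each pair $(\sigma,r)$, where $\sigma$ is a history of length $n-1$ with forecasts in the grids and $r\in\{0,1\}^{\ell_n}$. An expert follows the rule by drawing a fresh uniform $r$ in each period. Call the rule *good up to $n$* if, on every $x\in S^n$, he is rejected by period $n$ with probability at most $\epsilon+2\delta$. This property is decidable from the first $n$ periods of the rule.

For every $n$, some rule is good up to $n$. To see this, take $\nu\in\mathcal C_n$. Following a theory drawn from $\nu$ is equivalent to drawing each forecast from its conditional distribution given the history. Round the conditional probabilities in period $i$ to multiples of $2^{-\ell_i}$. This changes each conditional distribution by at most $\delta2^{-i}$ in total variation. Coupling the two strategies period by period shows that each rejection probability changes by at most $\delta$.

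List the pairs $(\sigma,r)$ in order of period. Give each pair of period $n$ a block of $\lceil\log|G_n|\rceil$ bits, decoded by a fixed computable map onto $G_n$. Consider the binary strings that are good up to $n$ whenever they contain all the blocks of the first $n$ periods. They form an infinite decidable tree. By Fact 2, this tree has a branch each of whose bits can be obtained by one query to $\Gamma$. The branch encodes a rule that is good up to every $n$, and this rule $(\epsilon+2\delta)$-manipulates $T$.

Store the first $n_0$ periods of the rule in the program of $M$. In a period $n>n_0$, the machine draws $r$ and queries the block of the current pair $(\sigma,r)$. This takes at most $b(n)$ queries, so the total through period $n$ is at most $nb(n)$. The machine tosses $\ell_n$ coins in period $n$ and issues a forecast whatever answers it receives. Its maximal running time through period $n$ is therefore computable. □

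### 5.2 *Proof of Theorem 2*

Fix $M$, $A$, and $b$ as in the theorem. Fix a rational $\gamma>0$ such that $M^A$ passes $T^*_\epsilon$ with probability at least $\gamma$ on every realization.

**Notation.** For $r\in\{0,1\}^t$, consider runs of $M$ with coin tosses $r$, arbitrary outcomes, and arbitrary answers to the queries. Keep the runs that issue $N$ forecasts within $t$ steps and, for each $n\le N$, make at most $nb(n)$ queries before the $n$th forecast. Let $\mathcal P(N,r)$ be the set of forecast sequences $(p_1,\dots,p_N)$ of these runs.

This finite set is computable from $(N,r)$ without an oracle. Given $r$, the first $n$ forecasts are determined by the past outcomes and at most $\lfloor nb(n)\rfloor$ answers. Hence

$$\text{the members of }\mathcal P(N,r)\text{ have at most }|S|^n2^{nb(n)}\text{ distinct prefixes of length }n. \tag{5}$$

**Lemma 3.** *There are a computable function $D\mapsto N(D)$ and an algorithm with the following property. Given positive integers $D$ and $t$, the algorithm returns $\theta_1,\dots,\theta_N\in\Delta_a(S)$, where $N=N(D)$, such that for all but a fraction $\gamma/4$ of the strings $r\in\{0,1\}^t$,*

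$$\sum_{i\le N}\|p_i-\theta_i\|^2>D\quad\text{for every }p\in\mathcal P(N,r). \tag{6}$$

*Proof.* Put $\alpha_n=\eta\,4^{-b(n)/d}$, where the rational $\eta>0$ is chosen below. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\Delta(S)$. The first $d$ coordinates of $\theta_i$ have density at most $d!$. Comparison with a Gaussian integral gives

$$\mathbb E\exp(-\lambda\|p-\theta_i\|^2)\le d!\,(\pi/\lambda)^{d/2}$$

for every $p\in\Delta(S)$ and $\lambda>0$. Fix $p_1,\dots,p_n$ and apply this with $\lambda=i/(n\alpha_n)$. By Markov's inequality and $n!\ge(n/e)^n$,

$$\mathbb P\Big(\sum_{i\le n}i\,\|p_i-\theta_i\|^2\le n^2\alpha_n\Big)\le e^n\prod_{i\le n}d!\Big(\frac{\pi n\alpha_n}{i}\Big)^{d/2}\le\big(e\,d!\,(\pi e\eta)^{d/2}\big)^n\,2^{-nb(n)}.$$

Choose $\eta$ so small that $\sum_{n\ge1}\big(|S|\,e\,d!\,(\pi e\eta)^{d/2}\big)^n\le\gamma/4$. Fix $r$. By (5) and a union bound, with probability at least $1-\gamma/4$,

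$$\sum_{i\le n}i\,\|p_i-\theta_i\|^2>n^2\alpha_n\quad\text{for all }n\le N\text{ and all }p\in\mathcal P(N,r).$$

Divide the $n$th inequality by $n(n+1)$ and sum over $n$, as in the classical proof of Carleman's inequality. Since $\sum_{n\ge i}1/(n(n+1))=1/i$, we get

$$\sum_{i\le N}\|p_i-\theta_i\|^2>\frac12\sum_{n\le N}\alpha_n.$$

The series (1) diverges and $b$ is computable, so we can compute $N=N(D)$ for which the right side exceeds $D$. This choice does not involve $t$.

Averaging over $r$ shows that some $\theta$ satisfies (6) for all but a fraction $\gamma/4$ of the strings $r$. Only finitely many strict inequalities are involved, so some rational $\theta$ does too. The property is decidable for rational $\theta$, and the algorithm finds one by search. □

The next lemma is a finite form of the argument of Kakutani (1948) and Vovk (1987).

**Lemma 4.** *Let $\mu$ be the product of $\theta_1,\dots,\theta_N\in\Delta_a(S)$. Draw the first $N$ outcomes from $\mu$, independently of the coin tosses, and let all later outcomes equal a fixed element of $S$. Then*

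$$\mathbb P\Big(M^A\text{ passes and }\sum_{i\le N}\|p_i-\theta_i\|^2>D\Big)\le\big(2^{K(\mu)}/\epsilon\big)^{1/2}e^{-D/8}.$$

*Proof.* Let

$$Y=\prod_{i\le N}\sqrt{\frac{p_i[s_i]}{\theta_i[s_i]}}\;e^{h(p_i,\theta_i)}.$$

Given the coin tosses and the earlier outcomes, the $i$th factor has expectation $(1-h(p_i,\theta_i))e^{h(p_i,\theta_i)}\le1$. Hence $\mathbb EY\le1$. On the event in the lemma, (2) and (3) give $Y\ge(\epsilon2^{-K(\mu)})^{1/2}e^{D/8}$. The claim follows from Markov's inequality. □

The last step ties a threat against the expert to the halting time of each program. A similar device appears in Greenberg et al. (2021).

*Proof of Theorem 2.* For $j\in H$, let $t_j\ge1$ be the halting time of program $j$. Apply Lemma 3 with $D=8j$ and $t=t_j$, and let $\mu_j$ be the product of the resulting distributions. The map $j\mapsto\mu_j$ is partial computable, so $2^{K(\mu_j)}=O(j^2)$ by Fact 1. For $\mu=\mu_j$ and $D=8j$, the bound in Lemma 4 is $O(je^{-j})$. It is therefore at most $\gamma/4$ for all $j\in H$ greater than some $j_0$.

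Fix such a $j$, put $N=N(8j)$, and draw the outcomes as in Lemma 4. The forecaster passes with probability at least $\gamma$. When it passes, at least one of the following occurs.

1. It passes and $\sum_{i\le N}\|p_i-\theta_i\|^2>8j$.
2. It issues $N$ forecasts within $t_j$ steps and $\sum_{i\le N}\|p_i-\theta_i\|^2\le8j$.
3. It does not issue $N$ forecasts within $t_j$ steps.

The first event has probability at most $\gamma/4$. In the second event, the forecasts belong to $\mathcal P(N,r)$, where $r$ consists of the first $t_j$ coin tosses, because $M^A$ keeps to $b$. So (6) fails for $r$, and this event also has probability at most $\gamma/4$. The third event thus has probability at least $\gamma/2$, and it has probability at least $\gamma/2$ on some fixed $x\in S^N$.

Let $\tau(N)$ be the least $t$ such that, on every $x\in S^N$, the probability that $M^A$ has not issued $N$ forecasts within $t$ steps is less than $\gamma/2$. This number exists because $M^A$ is a forecaster, and it is computable from $A$ by simulation. We have shown that

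$$t_j<\tau(N(8j))\quad\text{for all }j\in H\text{ with }j>j_0.$$

To decide whether a number $j>j_0$ belongs to $H$, run program $j$ for $\tau(N(8j))$ steps. Hence $A$ computes $H$. If $M^A$ met a deadline, then $\tau$ would have a computable upper bound and $H$ would be decidable, which is impossible. □

### 5.3 *Proof of Theorem 3*

It again suffices to achieve rejection probability $\epsilon+2\delta$. Use the sets $\mathcal F_n$ and $\mathcal C_n$ of Section 5.1, with $m_n=cn$ for an integer $c$ large enough for (4).

**Notation.** Let $\operatorname{Ent}$ denote Shannon entropy in natural units. There is an integer $\Lambda$ such that

$$\ln|\mathcal F_n|=\sum_{i\le n}|S|^{i-1}\ln|G_i|\le\Lambda n|S|^n$$

for all $n$. Put $w_n=1/(\Lambda n^2(n+1)|S|^n)$. Then $0\le w_n\operatorname{Ent}(\nu)\le1/(n(n+1))$ for every $\nu\in\Delta(\mathcal F_n)$. For $\nu\in\Delta(\mathcal F_t)$, define

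$$\Phi_t(\nu)=\frac1{t+1}+\sum_{n\le t}w_n\operatorname{Ent}(\nu_{|n}),\qquad\text{and let}\qquad\beta_t=\max_{\nu\in\mathcal C_t}\Phi_t(\nu).$$

The bound on the summands gives

$$0\le\Phi_t(\nu)\le\Phi_k(\nu_{|k})\le1\quad\text{for }k\le t. \tag{7}$$

Hence $\beta_t$ decreases to a limit $\beta\in[0,1]$. Since $\mathcal C_t$ is a nonempty rational polytope, $\beta_t$ is a computable real, uniformly in $t$. One can also compute rational points of $\mathcal C_t$ at which $\Phi_t$ is arbitrarily close to $\beta_t$.

The next lemma uses the standard midpoint argument for entropy maximization over a convex set (see Csiszár 1975).

**Lemma 5.** *There are $\nu_n^*\in\mathcal C_n$, with $(\nu^*_{n+1})_{|n}=\nu^*_n$ for all $n$, that have the following property. If $t\ge n$, $\nu\in\mathcal C_t$, $\beta_t\le\beta+\zeta$, and $\Phi_t(\nu)\ge\beta_t-\zeta$, then*

$$\|\nu_{|n}-\nu^*_n\|_1^2\le8\zeta/w_n.$$

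*Proof.* For each $t$, choose a maximizer of $\Phi_t$ on $\mathcal C_t$. Along a diagonal subsequence, the marginals of these maximizers on each $\mathcal F_n$ converge to a limit $\nu_n^*\in\mathcal C_n$. The limits are consistent. By (7) and continuity, $\Phi_n(\nu_n^*)\ge\beta$ for every $n$.

Now let $\nu$ be as in the statement. Both $\Phi_t(\nu)$ and $\Phi_t(\nu^*_t)$ are at least $\beta_t-\zeta$. For any two distributions $\rho$ and $\rho'$ with midpoint $\bar\rho$, Pinsker's inequality gives

$$\operatorname{Ent}(\bar\rho)-\frac{\operatorname{Ent}(\rho)+\operatorname{Ent}(\rho')}2=\frac{\operatorname{KL}(\rho\,\|\,\bar\rho)+\operatorname{KL}(\rho'\,\|\,\bar\rho)}2\ge\frac18\|\rho-\rho'\|_1^2,$$

where $\operatorname{KL}$ is relative entropy. The midpoint of $\nu$ and $\nu_t^*$ belongs to $\mathcal C_t$. Apply this inequality to the $n$th entropy term of $\Phi_t$, and concavity to the others. We obtain

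$$\beta_t\ge\Phi_t\Big(\frac{\nu+\nu^*_t}2\Big)\ge\beta_t-\zeta+\frac{w_n}8\|\nu_{|n}-\nu^*_n\|_1^2. \qquad\square$$

Locating one quantity by bisection and then waiting for a computation to reach it is a standard way to save queries (see Beigel et al. 1993). Lemma 5 shows that $\beta$ is a suitable quantity.

*Proof of Theorem 3.* Put $\delta_n=\delta/(2n(n+1))$ and $\zeta_n=w_n\delta_n^2/8$. Let $k_n$ be the least integer with $2^{1-k_n}\le\zeta_n$. Then

$$k_n\le n\log|S|+7\log n+O(1).$$

For rational $v$, we have $\beta<v$ if and only if $\beta_t<v$ for some $t$. One query to $H$ decides this. The machine runs a single bisection search for $\beta$, starting from $[0,2)$, and by period $n$ it has made $k_n$ queries. These are its only queries, so it is oblivious.

In period $n$ the machine thus knows a rational $v$ with $\beta<v\le\beta+\zeta_n$. Without further queries, it searches for $t\ge n$ with $\beta_t<v$. It then computes a rational $\nu\in\mathcal C_t$ with $\Phi_t(\nu)\ge\beta_t-\zeta_n$ and puts $\hat\nu_n=\nu_{|n}$. By Lemma 5,

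$$\|\hat\nu_n-\nu^*_n\|_1\le\delta_n. \tag{8}$$

The machine holds in memory a theory $F_{n-1}\in\mathcal F_{n-1}$, starting from the empty theory $F_0$. It draws $F_n$ from $\hat\nu_n$ conditional on extending $F_{n-1}$, or takes a fixed extension if that condition has probability zero. The probabilities are rational, so the draw can be made with fair coins and ends with probability 1. The machine announces the forecast of $F_n$ at the observed outcomes.

Let $\lambda_n$ be the distribution of $F_n$; it does not depend on the realization. The same transition kernel carries $\lambda_{n-1}$ to $\lambda_n$ and $(\hat\nu_n)_{|n-1}$ to $\hat\nu_n$. Kernels and marginalization do not increase $\ell_1$ distances, so (8) gives

$$\|\lambda_n-\nu^*_n\|_1\le\|\lambda_{n-1}-(\hat\nu_n)_{|n-1}\|_1+\delta_n\le\|\lambda_{n-1}-\nu^*_{n-1}\|_1+2\delta_n.$$

The distance is zero for $n=0$. Thus $\|\lambda_n-\nu_n^*\|_1\le2\sum_i\delta_i=\delta$ for all $n$.

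The first $n$ forecasts are those of $F_n$, and $\nu^*_n\in\mathcal C_n$. On every realization, the expert is therefore rejected by period $n$ with probability at most $\epsilon+2\delta$. Letting $n\to\infty$ proves the first claim.

If $\sup b>\log|S|$, then $k_n\le nb(n)$ for all $n$ from some $n_0$ on. Store the first $k_{n_0}$ answers in the program. The resulting forecaster keeps to $b$. □

### 5.4 *Proof of Theorem 4*

Let $\gamma>0$ be a lower bound on the probability of passing. Apply (2) to point masses. For every $x\in S^n$, with probability at least $\gamma$ the forecasts of $M^A$ along $x$ satisfy

$$L_n\ge\epsilon2^{-K(x)}. \tag{9}$$

In both parts we construct a sequence that has a short description and to which the expert assigns a low likelihood. The idea goes back to Shen (1983) and Dawid (1985).

*Proof of part (b).* We may assume that $q(n)\le n\log|S|$. Since the forecaster is oblivious, one string $a$ of length $q(n)$ supplies the answers to its queries in the first $n$ periods of every run.

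For $x\in S^n$, let $\mu(x)$ be the expectation of $L_n$ along $x$. For almost every sequence of coin tosses the forecasts form a theory, so $\sum_x\mu(x)=1$. Given $(n,a)$, we can compute $\mu$ to any precision by simulation, and so find $x$ with $\mu(x)<2|S|^{-n}$.

Apply Fact 1 with $w(n,a)=n^{-2}(|a|+1)^{-2}2^{-|a|}$. It gives $K(x)\le q(n)+O(\log n)$. By (9), $\gamma\epsilon2^{-K(x)}\le\mu(x)<2|S|^{-n}$, and the claim follows. □

Part (a) is harder because different coin tosses may receive different answers. We replace the oracle by random answers. The machine may then fail to issue a forecast, so the construction must be told how long to wait. Muchnik et al. (1998) use advice about divergence for a similar purpose.

*Proof of part (a).* Run $M$ with each query answered by a fresh fair coin. For $x\in S^n$, define the following expectations along $x$:

$$V(x)=\mathbb E\big[L_n^{1/8};\ n\text{ forecasts are issued}\big],\qquad W(x)=\mathbb E\big[L_n^{1/8};\ n+1\text{ forecasts are issued}\big].$$

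Then $V(xs)\le W(x)\le V(x)\le1$ for every $s\in S$. Given the machine's own coin tosses, the random answers reproduce the run of $M^A$ through period $n$ with probability at least $2^{-q(n)}$. By (9),

$$V(x)\ge\gamma\,2^{-q(n)}\big(\epsilon2^{-K(x)}\big)^{1/8}>0. \tag{10}$$

Put $y=|S|^{-1/8}$ and $\kappa=1/(1+y)$. We construct a realization one outcome at a time. Given $x=(s_1,\dots,s_{n-1})$, let $k_n\ge0$ be the integer with

$$\kappa^{k_n+1}<W(x)\le\kappa^{k_n}.$$

Define $W_t(x)$ and $V_t(xs)$ like $W(x)$ and $V(xs)$, but counting only runs that issue $n$ forecasts within $t$ steps. These are algebraic numbers that can be computed and compared exactly, and $W_t(x)$ increases to $W(x)$.

From $x$ and $k_n$, compute the least $t$ with $W_t(x)>\kappa^{k_n+1}$. Then $W_t(x)\ge\kappa W(x)$. By concavity, $\sum_sp[s]^{1/8}\le|S|\,y$ for every $p\in\Delta(S)$, so some $s$ satisfies $V_t(xs)\le yW_t(x)$. Let $s_n$ be the first such outcome. Runs that take more than $t$ steps contribute at most $W(x)-W_t(x)$ to $V(xs_n)$. Hence

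$$V(xs_n)\le W(x)-(1-y)W_t(x)\le\big(1-(1-y)\kappa\big)W(x)\le2y\kappa\,V(x).$$

Writing $x^n=(s_1,\dots,s_n)$, we conclude that

$$V(x^n)\le(2y\kappa)^n\qquad\text{and}\qquad V(x^n)\le\kappa^{k_n}. \tag{11}$$

The sequence $(k_i)$ is nondecreasing, and $x^n$ is computed from $(n,k_1,\dots,k_n)$ by one partial computable function. With $k_0=0$, give each such nondecreasing list the weight

$$n^{-2}\prod_{i\le n}(1-\kappa^4)\kappa^{4(k_i-k_{i-1})}=n^{-2}(1-\kappa^4)^n\kappa^{4k_n}.$$

These weights are computable and summable. By Fact 1 and the second inequality in (11), there is $c>0$ such that

$$2^{-K(x^n)}\ge c\,n^{-2}(1-\kappa^4)^nV(x^n)^4.$$

Substitute this into the eighth power of (10), and then use the first inequality in (11). For some $c'>0$,

$$2^{8q(n)}\ge c'n^{-2}\,\frac{(1-\kappa^4)^n}{V(x^n)^4}\ge c'n^{-2}\left(\frac{(1+y)^4-1}{16y^4}\right)^n.$$

By the inequality of arithmetic and geometric means,

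$$(1+y)^4-1=4y+6y^2+4y^3+y^4\ge15\,y^{32/15}.$$

The ratio in parentheses is therefore at least $\frac{15}{16}|S|^{7/30}$. Since $\log(16/15)<0.094$ and $|S|\ge2$, this is at least $|S|^{0.139}$. Thus $8q(n)\ge0.139\,n\log|S|-O(\log n)$. As $0.139/8>1/60$, the claim follows. □

## References

Barmpalias, George, Nan Fang, and Andrew Lewis-Pye (2016), "Optimal asymptotic bounds on the oracle use in computations from Chaitin's Omega." *Journal of Computer and System Sciences*, 82, 1283–1299.

Beigel, Richard, William I. Gasarch, John Gill, and James C. Owings (1993), "Terse, superterse, and verbose sets." *Information and Computation*, 103, 68–85.

Csiszár, Imre (1975), "$I$-divergence geometry of probability distributions and minimization problems." *Annals of Probability*, 3, 146–158.

Dawid, A. Philip (1985), "The impossibility of inductive inference." *Journal of the American Statistical Association*, 80, 340–341.

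Downey, Rodney G. and Denis R. Hirschfeldt (2010), *Algorithmic Randomness and Complexity*. Springer, New York.

Fortnow, Lance and Rakesh V. Vohra (2009), "The complexity of forecast testing." *Econometrica*, 77, 93–105.

Foster, Dean P. and Rakesh V. Vohra (1998), "Asymptotic calibration." *Biometrika*, 85, 379–390.

Franklin, Johanna N. Y., Frank Stephan, and Liang Yu (2011), "Relativizations of randomness and genericity notions." *Bulletin of the London Mathematical Society*, 43, 721–733.

Greenberg, Noam, Joseph S. Miller, and André Nies (2021), "Highness properties close to PA completeness." *Israel Journal of Mathematics*, 244, 419–465.

Hu, Tai Wei and Eran Shmaya (2013), "Expressible inspections." *Theoretical Economics*, 8, 263–280.

Jockusch, Carl G. and Robert I. Soare (1972), "$\Pi^0_1$ classes and degrees of theories." *Transactions of the American Mathematical Society*, 173, 33–56.

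Kakutani, Shizuo (1948), "On equivalence of infinite product measures." *Annals of Mathematics*, 49, 214–224.

Levin, Leonid A. (2013), "Forbidden information." *Journal of the ACM*, 60, Article 9.

Muchnik, Andrei A., Alexei L. Semenov, and Vladimir A. Uspensky (1998), "Mathematical metaphysics of randomness." *Theoretical Computer Science*, 207, 263–317.

Olszewski, Wojciech and Alvaro Sandroni (2008), "Manipulability of future-independent tests." *Econometrica*, 76, 1437–1466.

Rissanen, Jorma (1984), "Universal coding, information, prediction, and estimation." *IEEE Transactions on Information Theory*, 30, 629–636.

Sandroni, Alvaro (2003), "The reproducible properties of correct forecasts." *International Journal of Game Theory*, 32, 151–159.

Scott, Dana (1962), "Algebras of sets binumerable in complete extensions of arithmetic." In *Recursive Function Theory*, Proceedings of Symposia in Pure Mathematics 5, 117–121, American Mathematical Society, Providence.

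Shen, Alexander (1983), "The concept of $(\alpha,\beta)$-stochasticity in the Kolmogorov sense, and its properties." *Soviet Mathematics Doklady*, 28, 295–299.

Shmaya, Eran (2008), "Many inspections are manipulable." *Theoretical Economics*, 3, 367–382.

Stephan, Frank (2006), "Martin-Löf random and PA-complete sets." In *Logic Colloquium '02*, Lecture Notes in Logic 27, 342–348, Association for Symbolic Logic, La Jolla.

Vovk, Vladimir (1987), "On a randomness criterion." *Soviet Mathematics Doklady*, 35, 656–660.
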